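# ε-Softmax under SGD: Tied Logits, Time-Shared Predictions, and a Critical $m$ for Noise Tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\epsilon$-softmax layer mitigates label noise by adding a constant $m$ to the largest predicted probability. Its guarantees concern risk minimizers and improve as $m\to\infty$. However, the resulting loss is discontinuous, and back-propagation ignores the jumps. In this work, we determine what stochastic gradient descent (SGD) learns instead. With free logits, we prove that SGD on $\epsilon$-softmax cross entropy converges to a clipped posterior, and that the predicted label keeps switching among the clipped classes with explicit frequencies. Averaging the outputs restores top-$k$ consistency for every $k$, with no gap condition. For linear classifiers under symmetric noise of rate $\eta$, with or without an MAE term, we identify all noise-tolerant parameters. Without MAE, *there is exactly one for two classes, $m=(1-2\eta)/(2\eta)$, and there is none for three or more*. For two classes and larger $m$, the average margin-weighted clean error converges to exactly $\eta-(1-2\eta)/(2m)$ on every separable distribution. Finally, we change the backward pass and locate the critical $m$ by bisection. This learns large-margin classifiers with any number of classes, in nearly linear time and without knowing $\eta$.

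## 1 Introduction

Labels collected at scale are often wrong, and robust loss functions are among the simplest remedies. A loss whose sum over all labels is constant has noise-tolerant risk minimizers [1]. Zhou et al. [2] observed that one can obtain this symmetry by restricting the outputs to one-hot vectors. Wang et al. [3] made the restriction quantitative with $\epsilon$-softmax, which maps logits $h\in\mathbb R^K$ to

$$f=\frac{p+m\,e_t}{m+1},\qquad p=\mathrm{softmax}(h),\quad t=\arg\max_k p_k .$$

They give an excess risk bound that vanishes as $m\to\infty$. They also give top-$k$ consistency for the resulting cross entropy $\mathrm{CE}_\epsilon$ when the two largest label probabilities differ by more than $m/(m+1)$. For large $m$, this condition excludes almost all label noise.

These statements concern the minimizers of a risk. Yet the part of $\mathrm{CE}_\epsilon$ that grows with $m$ is a jump at the decision boundary, and the gradient does not see it. This raises a basic question: *What does SGD with $\epsilon$-softmax converge to, and does it become more noise-tolerant as the outputs approach one-hot vectors?*

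Earlier work offers partial analogies. Convex losses with a kink at the boundary have minimizers with tied scores, which can be used for abstention [4, 5]. Minimizing a smooth convex potential can fail on linearly separable data with random noise [6]. Corrected perceptron and leaky-ReLU updates succeed on such data [7–10]. These results do not settle our question, because for $K\ge3$ the $\epsilon$-softmax update is not the gradient of any continuous loss.

Our contributions are as follows:

- We solve the dynamics of $\mathrm{CE}_\epsilon$ with free logits, for every $K$, every $m$ and every positive posterior. The gap $m/(m+1)$ of [3] is the exact threshold for the iterates to be consistent. The averaged outputs need no gap.
- We give the phase diagram of $\mathrm{CE}_\epsilon$+MAE for linear classifiers. It includes a distribution-free formula for the limiting error, and a necessary and sufficient condition for noise tolerance.
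- We turn the phase transition into a multiclass learner. It matches the best known sample bound for efficient binary learners, and it replaces the usual grid search over the noise rate by logarithmically many passes.

## 2 Preliminary

**Problem Formulation.** Logits lie in $\mathbb V=\{h\in\mathbb R^K:\sum_kh_k=0\}$, and $u=\mathbf 1/K$ is the uniform vector. The prediction $t$ is the smallest index that maximizes $h$. Matrices carry the Frobenius norm and inner product. The loss is $\alpha\,\mathrm{CE}_\epsilon+\beta\,\mathrm{MAE}$ with $\alpha,m>0$ and $\beta\ge0$. For a label $k$, $\mathrm{CE}_\epsilon=-\log f_k$ and $\mathrm{MAE}=2(1-p_k)$. The negative gradient computed by back-propagation [3, Sections 3.3–3.4] is

$$g(h,k)=w_k\,(e_k-p),\qquad w_k=\alpha\big(1-\theta\,\mathbb I[t=k]\big)+2\beta p_k,\qquad \theta=\frac m{m+p_t}.\tag{1}$$

**Training Procedure.** The model is $h=Wx$, where $x\in\mathbb R^d$ is bounded and the columns of $W$ lie in $\mathbb V$. From any fixed $W_1$, SGD processes independent noisy examples $(x_n,\tilde y_n)$:

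$$W_{n+1}=W_n+\gamma_n\,g(W_nx_n,\tilde y_n)\,x_n^\top,\qquad \gamma_n=\gamma_1n^{-\nu},\quad \gamma_1>0,\quad \tfrac12<\nu<1 .\tag{2}$$

We assume that the support of $x$ spans $\mathbb R^d$, since other directions are neither used nor updated. We write $G(W)=\mathbb E[g(Wx,\tilde y)x^\top]$ for the mean update. For a label distribution $q$, we write $F_q(h)=\sum_kq_k\,g(h,k)$.

**Label Noise Model.** Under symmetric noise of rate $0<\eta<1-1/K$, a clean label $y$ is replaced by a draw from

$$q^{(y)}=q_-\mathbf 1+\rho\,e_y,\qquad q_+=1-\eta,\quad q_-=\frac\eta{K-1},\quad \rho=q_+-q_->0 .$$

The clean distribution is *separable* if, for some $W^*$ with columns in $\mathbb V$, the label $y$ is almost surely the unique maximizer of $h^*=W^*x$.

**Clean Error and Noise Tolerance.** We use the clean error and a margin-weighted version of it:

$$\mathrm{Err}(W)=\Pr[t\ne y],\qquad \mathrm{Err}^*(W)=\frac{\mathbb E\big[\mathbb I[t\ne y]\,(q_+h_y^*-q_-h_t^*)\big]}{\mathbb E\,h^*_y}.$$

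The weight in the numerator is bounded and at least $\rho h^*_y>0$. For $K=2$ it equals $h^*_y$. We call $(\alpha,\beta,m)$ *noise-tolerant under SGD* at rate $\eta$ if $\frac1n\sum_{i\le n}\mathrm{Err}(W_i)\to0$ almost surely, for every separable distribution and every choice of $W_1,\gamma_1,\nu$.

## 3 Methodology and Theoretical Investigation

All proofs are given in Appendix B.

### 3.1 Gradient Analysis

Suppose that a continuous loss had the same gradient as $\mathrm{CE}_\epsilon$ away from ties. Up to constants, it would equal $-\log(p_y+m)$ where $t=y$ and $-\log p_y$ where $t=j\neq y$. Then $\log(1+m/p_y)$ would be constant on the common boundary of these regions. For $K\ge3$ this is false, since $p_y$ ranges over $[1/K,1/2)$ there. We therefore cannot rely on a decreasing objective. We start instead from a balance law, as in the analysis of herding [11, 12].

**Lemma 1.** *Suppose that, given $x$, each noisy label has probability at least $q_0>0$. Then almost surely $(W_n)$ is bounded, and*

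$$\frac1n\sum_{i\le n}G(W_i)\to0,\qquad \frac1n\sum_{i\le n}\langle G(W_i),W_i\rangle\to0 .$$

### 3.2 Consistency

As usual for consistency, we consider one input with free logits. Thus $x=1$ and $h_n=W_n$, and labels are drawn from a posterior with $q_1\ge\dots\ge q_K>0$. No noise model is assumed.

**Theorem 1 (Clipping and Time-Sharing).** *Let $\alpha=1$, $\beta=0$ and $Z(\tau)=\sum_k\min(q_k,\tau)$. The equation*

$$\sum_{k=1}^K\Big(1-\frac\tau{q_k}\Big)_+=\frac{m}{m+\tau/Z(\tau)}\tag{3}$$

*has a unique solution $\tau>0$. Let $\theta^*$ be the common value of its two sides. From every initialization, almost surely, for every $k$,*

$$\mathrm{softmax}(h_n)_k\to p_k^*=\frac{\min(q_k,\tau)}{Z(\tau)},\qquad \frac{\#\{i\le n:t_i=k\}}n\to\lambda^*_k=\frac{(1-\tau/q_k)_+}{\theta^*}.$$

The softmax probabilities thus lose the order of the classes above the level $\tau$. That order survives in how often each class is predicted.

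**Corollary 1.** *In the setting of Theorem 1, the following hold almost surely.*

1. *If $q_1>q_2$, the frequency of the Bayes prediction tends to one if and only if $q_1-q_2\ge m/(m+1)$.*
2. *For every $q$ and $m$, the average of the $\epsilon$-softmax outputs converges to $(p^*+m\lambda^*)/(m+1)$. For all large $n$, this average has Bayes optimal top-$k$ error for every $k$.*

**Remark.** As $m\to\infty$, equation (3) becomes $\sum_k(1-\tau/q_k)_+=1$, so at least two classes share the predictions. The limiting frequencies are the equilibrium winning probabilities of a Tullock lottery contest with prizes $q_k$ [13].

### 3.3 Robustness

We now consider linear classifiers on arbitrary fixed features. The three hyperparameters enter through one number, which we call the *gate strength*:

$$\zeta=\frac{\alpha}{\alpha+2\beta/K}\cdot\frac{Km}{Km+1}.$$

At $p=u$, it is the fraction by which (1) shrinks an update whose label agrees with the prediction. Define two thresholds:

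$$\zeta_1=\frac\rho{q_+},\qquad \zeta_2=\begin{cases}\zeta_1,&K=2,\\ \rho/q_-,&K\ge3.\end{cases}$$

**Theorem 2 (Phase Diagram under Symmetric Noise).**

1. *If $\zeta>\zeta_1$, then on every separable distribution, $\liminf_n\frac1n\sum_{i\le n}\mathrm{Err}(W_i)>0$ almost surely.*
2. *If $\zeta\ge\zeta_2$, then on every separable distribution, almost surely,*
$$W_n\to0\qquad\text{and}\qquad\frac1n\sum_{i\le n}\mathrm{Err}^*(W_i)\to q_+-\frac\rho\zeta .$$
3. *If $\zeta<\zeta_2$, then for every $\delta\in(0,1)$ there is a finitely supported separable distribution with the following property. From every initialization, with positive probability, $\mathrm{Err}(W_n)\ge1-\delta$ for all large $n$.*

**Corollary 2.** *The parameters $(\alpha,\beta,m)$ are noise-tolerant under SGD if and only if $K=2$ and $\zeta=\zeta_1$. For $K=2$ and $\beta=0$, this means $m=(1-2\eta)/(2\eta)$. For this and every larger $m$, on every separable distribution, almost surely,*

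$$\frac1n\sum_{i\le n}\mathrm{Err}^*(W_i)\to\eta-\frac{1-2\eta}{2m}.$$

At the critical value, the weights tend to zero while their directions classify almost perfectly on average. Beyond it, the limiting error increases with $m$. In the one-hot limit, the clean error equals the noise rate.

### 3.4 Noise Tolerance for Any Number of Classes

The obstruction for $K\ge3$ can be removed without changing the forward pass. Put $\sigma=m/(m+1)$, so that $f=\sigma e_t+(1-\sigma)p$, and allow $\sigma=1$. We replace $g$ by $e_{\tilde y}-f$. This is a negative subgradient of the Fenchel–Young loss [14]

$$(1-\sigma)\,\mathrm{CE}+\sigma\,(\max_kh_k-h_{\tilde y}).$$

When $\sigma\ge\rho$, the weights stay near zero. When $\sigma\le\rho$, they can stay near zero only if the clean error is small. The norm of the weights therefore tells us which way to move $\sigma$.

Given $n$ examples and $\delta\in(0,1)$, let $J=\lceil\sqrt n\,\rceil$ and $R=2\sqrt{\log(3J/\delta)/n}$. The *run* at $\sigma$ starts from $W_1=0$ and sets $W_{i+1}=W_i+\frac1n(e_{\tilde y_i}-f_i)x_i^\top$ for $i\le n$, where $f_i$ is the output at $W_ix_i$.

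> **Step 1.** Set $j_-=0$ and $j_+=J$.
>
> **Step 2.** While $j_+-j_->1$, let $j=\lfloor(j_-+j_+)/2\rfloor$ and perform the run at $j/J$. If $\max_{i\le n+1}\|W_i\|\le R$, set $j_+=j$. Otherwise set $j_-=j$.
>
> **Step 3.** Return a uniformly random iterate $W_i$, $i\le n$, of the run at $j_+/J$.

**Theorem 3 (Unknown Noise Rate).** *Suppose that $\|x\|\le1$, $\|W^*\|\le1$ and $h_y^*-h_k^*\ge\Gamma>0$ for all $k\ne y$, almost surely. Under symmetric noise, with probability at least $1-\delta$, the final run satisfies*

$$\frac1n\sum_{i\le n}\mathrm{Err}(W_i)\le\frac{12}{\rho\,\Gamma}\sqrt{\frac{\log(3J/\delta)}n}.$$

*The procedure takes $O(nKd\log n)$ operations and uses neither $\eta$ nor $\Gamma$.*

The error on noisy labels is $\eta+\rho\,\mathrm{Err}$. By Markov's inequality, the returned classifier has error at most $\eta+\xi$ with probability $0.99$ after $\tilde O(\Gamma^{-2}\xi^{-2})$ examples. This number does not depend on $K$.

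## 4 Worked Examples

The numbers below evaluate our formulas. They are not training experiments.

**A General Posterior.** For $q=(0.5,0.3,0.2)$ and $m\to\infty$, we get $\tau=6/31$ and $p^*=u$. The three classes are predicted with frequencies $19/31$, $11/31$ and $1/31$.

**Symmetric Noise.** For one input, $\beta=0$ and $\zeta\ge\zeta_1$, equation (3) gives $\tau=q_-(K-\zeta)/(K-\zeta_1)$. The frequency of wrong predictions is then $\frac{K-1}{K-\zeta_1}\,(1-\zeta_1/\zeta)$. For $K=10$:

| $\eta$ | Errors persist above $m=$ | $m=1$ | $m=10$ | $m\to\infty$ |
|---|---|---|---|---|
| 0.2 | 3.5 | 0 | 1.8% | 2.8% |
| 0.4 | 1.25 | 0 | 6.4% | 7.3% |
| 0.6 | 0.5 | 8.2% | 15.5% | 16.4% |
| 0.8 | 0.125 | 37.1% | 41.8% | 42.4% |

**The Role of MAE.** Adding MAE leaves the excess risk bound of [3] unchanged, but it lowers $\zeta$. The CIFAR-10 parameters of [3] are $\alpha=0.01$, $\beta=5$ and $m=10^5$. They give $\zeta\approx0.01$, far below $\zeta_1=5/9$ at $\eta=0.8$. Without MAE, the same $m$ gives $\zeta\approx1$, which falls under part 1 of Theorem 2.

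## 5 Conclusion

Under SGD, a large $m$ makes $\mathrm{CE}_\epsilon$ tie the leading logits and alternate among them. We computed this limit and showed that averaging the outputs recovers the full ranking. For linear classifiers, exact noise tolerance occurs only for two classes and at one gate strength. A different backward pass extends it to every number of classes, and bisection finds a suitable $m$ from noisy data alone.

## References

[1] A. Ghosh, H. Kumar, P. S. Sastry. Robust loss functions under label noise for deep neural networks. AAAI, 2017.

[2] X. Zhou, X. Liu, C. Wang, D. Zhai, J. Jiang, X. Ji. Learning with noisy labels via sparse regularization. ICCV, 2021.

[3] J. Wang, X. Zhou, D. Zhai, J. Jiang, X. Ji, X. Liu. ε-Softmax: Approximating one-hot vectors for mitigating label noise. NeurIPS, 2024. arXiv:2508.02387.

[4] P. Bartlett, M. Wegkamp. Classification with a reject option using a hinge loss. JMLR, 2008.

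[5] C. Zhang, W. Wang, X. Qiao. On reject and refine options in multicategory classification. JASA, 2018. arXiv:1701.02265.

[6] P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. Machine Learning, 2010.

[7] T. Bylander. Learning linear threshold functions in the presence of classification noise. COLT, 1994.

[8] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS, 2019.

[9] I. Diakonikolas, J. Diakonikolas, D. Kane, P. Wang, N. Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. COLT, 2023. arXiv:2306.16352.

[10] V. Kontonis, F. Iliopoulos, K. Trinh, C. Baykal, G. Menghani, E. Vee. SLaM: Student-label mixing for distillation with unlabeled examples. NeurIPS, 2023.

[11] M. Welling. Herding dynamical weights to learn. ICML, 2009.

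[12] A. Gelfand, Y. Chen, L. van der Maaten, M. Welling. On herding and the perceptron cycling theorem. NeurIPS, 2010.

[13] A. Hillman, J. Riley. Politically contestable rents and transfers. Economics and Politics, 1989.

[14] M. Blondel, A. Martins, V. Niculae. Learning with Fenchel–Young losses. JMLR, 2020.

[15] E. Malach, S. Shalev-Shwartz. Decoupling "when to update" from "how to update". NeurIPS, 2017.

[16] What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[17] U. Louche, L. Ralaivola. Unconfused ultraconservative multiclass algorithms. Machine Learning, 2015.

[18] G. Chandrasekaran, V. Kontonis, K. Stavropoulos, K. Tian. Learning noisy halfspaces with a margin: Massart is no harder than random. NeurIPS, 2024. arXiv:2501.09851.

[19] M. Benaïm, J. Hofbauer, S. Sorin. Stochastic approximations and differential inclusions. SIAM J. Control Optim., 2005.

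[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

## A Limitation and Discussion

Our results concern fresh examples and fixed features, without momentum or weight decay. Theorem 1 does not include the MAE term. The prediction frequencies and the error formula are time averages, and we make no claim about the distribution of a single late prediction. Nothing here contradicts a statement about risk minimizers.

**Comparing with Bent Losses.** Ties caused by a kink are known from [4], and in the multiclass case from [5, Proposition 1]. Those works describe minimizers of convex risks. Theorem 1 proves global convergence for an update with no continuous objective, and it determines how SGD resolves the ties.

**Comparing with Other Non-Settling Dynamics.** That bounded weights force moment matching is the principle behind herding [11, 12]. Perceptron updates under label noise were studied through a three-state Markov chain in [15]. A noise threshold above which straight-through training of a quantized network never comes to rest appears in [16]. The formula in Theorem 2 holds on every separable distribution.

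**Comparing with Leaky-ReLU Learners.** For $K=2$ and small logits, the update in Section 3.4 reduces to the leaky-ReLU update [8, 9]. The idea of matching its leakage to the noise rate belongs to that line of work. The sample bound $\tilde O(\Gamma^{-2}\xi^{-2})$ is due to [9, 10] for two classes. Multiclass perceptrons with a known noise matrix are studied in [17]. The standard treatment of an unknown $\eta$ trains on order $1/\xi$ candidate values and then validates [18, Appendix A]. Theorem 3 needs only $O(\log n)$ passes and no validation.

## B Proof of Theorems

Throughout, $c$ and $C$ denote positive constants. Put $d_k=h_t-h_k\ge0$ and $D=\sum_kp_kd_k$. Since $p_k\le e^{-d_k}$ and $p_t\ge1/K$,

$$\langle e_k-p,h\rangle=D-d_k,\qquad 0\le D\le K,\qquad \frac\alpha{1+Km}\le w_k\le\alpha+2\beta .\tag{4}$$

On $\mathbb V$ we have $\max_kd_k\ge\|h\|/\sqrt K$. Hence, whenever $\min_kq_k\ge q_0$,

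$$\langle F_q(h),h\rangle\le C-c\|h\|.\tag{5}$$

### B.1 Proof of Lemma 1

The map $W\mapsto\mathbb E\|Wx\|$ is a norm. By (5), $\langle G(W),W\rangle\le0$ outside a ball of some radius $R_0$. The function $\phi(W)=(\|W\|-R_0)_+^2$ has a Lipschitz gradient, and $\langle\nabla\phi,G\rangle\le0$. The updates $\Delta_i=g(W_ix_i,\tilde y_i)x_i^\top$ are bounded. So $\phi(W_n)+C\sum_{i\ge n}\gamma_i^2$ is a nonnegative supermartingale. It converges almost surely, and thus $(W_n)$ is bounded.

For any bounded sequence $(z_i)$, summation by parts gives

$$\Big\|\sum_{i\le n}\frac{z_{i+1}-z_i}{\gamma_i}\Big\|\le\frac{2\sup_i\|z_i\|}{\gamma_n}=o(n).$$

Taking $z_i=W_i$ and $z_i=\|W_i\|^2$ shows that the averages of $\Delta_i$ and of $\langle\Delta_i,W_i\rangle$ tend to zero. The strong law for bounded martingale differences lets us replace $\Delta_i$ by $G(W_i)$. For the second average, apply it after multiplying by $\mathbb I[\|W_i\|\le M]$, for each integer $M$. ∎

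### B.2 Proof of Theorem 1

The right side of (3) lies in $(0,1)$. The left side tends to $K$ as $\tau\to0$ and vanishes for $\tau\ge q_1$. So a solution exists, and every solution has $\tau<q_1$. Fix one, and put

$$a_k^*=\min(q_k,\tau),\qquad Z^*=Z(\tau),\qquad \pi^*=p_1^*=\tau/Z^* .$$

Let $h^\circ\in\mathbb V$ have softmax $p^*$.

**Step 1: Reduction to a differential inclusion.** Consider

$$\dot h_k=a_k-Zp_k,\qquad a_k=q_k(1-\theta\lambda_k),\qquad Z=\sum_ka_k,\tag{6}$$

where $\lambda$ ranges over probability vectors supported on the maximizers of $h$. The right side is a bounded set-valued map with closed graph and nonempty compact convex values. It contains $F_q(h)$.

We use the following result [19, Propositions 1.3–1.4, Lemma 3.5 and Theorem 3.6]. Consider an almost surely bounded stochastic approximation of such a map, with bounded martingale-difference noise, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Then almost surely each of its limit points lies on an absolutely continuous solution that is defined on all of $\mathbb R$ and stays in the limit set.

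By Lemma 1, convergence follows once we show that every bounded solution of (6) on $\mathbb R$ is identically $h^\circ$. Fix such a solution.

**Step 2: The logits are sorted.** Let $i<j$. Whenever $h_i<h_j$, we have $a_i=q_i\ge a_j$. Also $Z\ge1-\theta\ge1/(1+Km)$. By boundedness,

$$\tfrac{d}{ds}(h_j-h_i)\le-Z(p_j-p_i)\le-c\,(h_j-h_i).$$

Thus $(h_j-h_i)_+$ decays exponentially from every starting time. Letting that time tend to $-\infty$ gives $h_1\ge\dots\ge h_K$ at all times.

**Step 3: A bound on $Z$.** At almost every time, coordinates of $h$ that are equal have equal derivatives. Fix such a time. Let $\{1,\dots,r\}$ be the set of maximizers, and put $\pi=p_1$ and $S=\sum_{k\le r}1/q_k$. Then $a_1,\dots,a_r$ share a value $b$, and

$$b\le q_r,\qquad \sum_{k\le r}(1-b/q_k)=\theta,\qquad Z=rb+\sum_{k>r}q_k .$$

Let $E=\sum_{k>r}(1-\tau/q_k)_+$. By (3), $\theta^*\ge r-\tau S+E$. Therefore

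$$b=\frac{r-\theta}S\le\tau+\frac{\theta^*-\theta-E}S .$$

Moreover, $\sum_{k>r}(q_k-a_k^*)\le q_rE\le rE/S$. Combining these bounds gives

$$Z\le r\tau+\sum_{k>r}a_k^*+\frac{r(\theta^*-\theta)}S .\tag{7}$$

The definition of $\theta$ and the first term of (3) give, respectively,

$$\theta^*-\theta=\theta(1-\theta^*)\Big(\frac\pi{\pi^*}-1\Big),\qquad 1-\theta^*\le\frac\tau{q_1}\le\tau S .\tag{8}$$

**Step 4: A Lyapunov function.** Let $V=\max_k(h^\circ_k-h_k)$ and $\kappa=\max_kp_k^*/p_k$. The same indices attain both maxima. If $h\ne h^\circ$, then $V>0$ and $\kappa>1$. At almost every time, $\dot V=-\dot h_i$ for any maximizing index $i$. We claim that

$$\dot h_i\ge c\,(1-1/\kappa).\tag{9}$$

Note first that if $i>r$, then

$$\dot h_i=q_i-Zp_i^*/\kappa\ \ge\ a_i^*\Big(1-\frac Z{\kappa Z^*}\Big).\tag{10}$$

*Case $\pi>\pi^*$.* Here $p_k^*/p_k<1$ for $k\le r$, so $i>r$. By (7) and (8),

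$$Z\le r\tau\frac\pi{\pi^*}+\sum_{k>r}a^*_k=Z^*\Big(r\pi+\sum_{k>r}p_k^*\Big)\le Z^*\big(r\pi+\kappa(1-r\pi)\big).$$

Then (10) gives $\dot h_i\ge a_i^*\,r\pi\,(1-1/\kappa)$. Since $\pi\ge1/K$, this proves (9).

*Case $\pi\le\pi^*$.* We first check that $Z\le Z^*$. If $q_r\ge\tau$, this follows from (7), because $\theta\ge\theta^*$. If $q_r<\tau$, then $b\le q_r\le a_k^*$ for $k\le r$ and $q_k=a_k^*$ for $k>r$, so again $Z\le Z^*$. For $i>r$, the claim now follows from (10).

Suppose instead that $i\le r$. Then $\kappa=\pi^*/\pi$. Every $k$ with $q_k\ge\tau$ satisfies $k\le r$, since otherwise $p_k^*/p_k>\kappa$. Hence

$$\theta^*=\sum_{k\le r}(1-\tau/q_k)_+,\qquad \theta=\sum_{k\le r}(1-b/q_k)_+ .$$

If $b<\tau$, termwise comparison and (8) give

$$\theta-\theta^*\ge\frac{\tau-b}{q_1}\ge(1-b/\tau)(1-\theta^*).$$

By (8) again, $1-b/\tau\le\theta(1-1/\kappa)$. This inequality is trivial if $b\ge\tau$. Consequently

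$$\dot h_i=b-Z\pi\ge b-\tau/\kappa\ge\tau(1-\theta)(1-1/\kappa),$$

which completes the proof of (9).

Thus $V$ is nonincreasing. Suppose that $V>0$ at some time. At all earlier times, $h$ lies in a compact set that excludes $h^\circ$, so $\dot V\le-c$ there. Then $V$ is unbounded in the past, a contradiction. We conclude that $h_n\to h^\circ$ almost surely.

This holds for every solution of (3). So all solutions have the same $p^*$, and hence the same $\theta^*$. The left side of (3) is strictly decreasing on $(0,q_1)$, so $\tau$ is unique.

**Step 5: Frequencies.** Let $\lambda$ be a limit point of the empirical prediction frequencies. It is supported on $T=\{k:q_k\ge\tau\}$, the set of maximizers of $p^*$. Lemma 1 gives

$$q_k(1-\theta^*\lambda_k)=\big(1-\theta^*\langle q,\lambda\rangle\big)\,p_k^* .$$

On $T$, the right side has a common value $\tau'$. Dividing by $q_k$ and summing gives $\sum_{k\in T}(1-\tau'/q_k)=\theta^*$. Comparison with (3) yields $\tau'=\tau$, so $\lambda=\lambda^*$. ∎

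**Proof of Corollary 1.** We have $\lambda_1^*=1$ exactly when $\tau\ge q_2$. For $q_2\le\tau<q_1$, we have $Z(\tau)=\tau+1-q_1$, and (3) reads

$$1-\frac{\tau}{q_1}=\frac{mZ(\tau)}{mZ(\tau)+\tau}.$$

This is equivalent to $\tau=q_1-m/(m+1)$, which proves part 1. For part 2, the limit follows from Theorem 1. Its $k$-th entry is a strictly increasing function of $q_k$. So the averaged output eventually respects every strict inequality among the $q_k$. ∎

### B.3 Proof of Theorem 2

Put $A=\alpha+2\beta/K$. For clean label $y$, write $q=q^{(y)}$. Summing (1) over the labels gives

$$F_q(h)=\alpha q_-(\mathbf 1-Kp)+\rho(\alpha+2\beta p_y)(e_y-p)-\alpha q_t\theta\,(e_t-p).\tag{11}$$

Let $\psi(h)=\alpha q_-\,p_t(Kp_t-1)\,h_t$. This function is continuous on $\mathbb V$ and positive except at zero.

**Lemma 2.** *We have $\langle F_q(h),h\rangle\le-\psi(h)$ if $t=y$ and $\zeta\ge\zeta_1$. The same bound holds for every $t$ if $\zeta\ge\zeta_2$.*

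*Proof.* Assume first that $q_t\zeta\ge\rho$. By (4), (11) and $p_y\le p_t$,

$$\langle F_q,h\rangle\le\alpha q_-\Big((K-1)D-\sum_kd_k\Big)+B(p_t)\,D,$$

where

$$B(z)=\alpha(q_+-q_t)+2\beta\rho z+\frac{\alpha q_tz}{m+z}.$$

The ratio $B(z)/z$ is nonincreasing, and $B(1/K)=\alpha q_-+A(\rho-q_t\zeta)\le\alpha q_-$. So $B(p_t)\le\alpha q_-Kp_t$, and

$$\langle F_q,h\rangle\le-\alpha q_-\sum_{k\ne t}d_k\,\big[1-(K-1+Kp_t)\,p_k\big].$$

The brackets increase with $d_k$, and their sum is $p_t(Kp_t-1)$. Also $\sum_kd_k=Kh_t$. By Chebyshev's sum inequality, the right side is at most $-\frac K{K-1}\psi(h)$.

Only the case $K=2$, $t\ne y$, $\zeta\ge\zeta_1$ remains. There $D=p_yd_y\le d_y$, so

$$\langle F_{q^{(y)}}-F_{q^{(t)}},h\rangle=\rho\,\big(w_y(D-d_y)-w_tD\big)\le0 .$$

The bound already proved for $F_{q^{(t)}}$ completes the argument. ∎

For fixed $t$ and $y$, expression (11) is smooth in $h$. At $h=0$ it equals $A[\rho(e_y-u)-\zeta q_t(e_t-u)]$. Pairing with $h^*$ and taking expectations, we obtain on bounded sets

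$$\langle G(W),W^*\rangle=A\;\mathbb E[h_y^*]\,\big(\rho-\zeta q_++\zeta\,\mathrm{Err}^*(W)\big)+O(\|W\|).\tag{12}$$

Let $\Psi(W)=\mathbb E\,\psi(Wx)$. It is continuous and positive except at zero. Since $(W_i)$ is bounded, the averages of $\|W_i\|$ tend to zero along any subsequence on which those of $\Psi(W_i)$ do.

**Proof of part 1.** By Lemma 2 and (5), on bounded sets,

$$\langle G(W),W\rangle\le-\Psi(W)+C\,\mathrm{Err}(W).$$

Take a sample path satisfying Lemma 1, and suppose that the averages of $\mathrm{Err}(W_i)$ tend to zero along a subsequence. Then so do those of $\Psi(W_i)$, $\|W_i\|$ and $\mathrm{Err}^*(W_i)$. Averaging (12) gives $\rho=\zeta q_+$, which contradicts $\zeta>\zeta_1$.

**Proof of part 2.** Now $\langle G(W),W\rangle\le-\Psi(W)$ everywhere. By Lemma 1, the averages of $\Psi(W_i)$ tend to zero, and hence so do those of $\|W_i\|$. The supermartingale in Appendix B.1, with $R_0=0$, shows that $\|W_n\|$ converges. So $W_n\to0$. Averaging (12) gives the stated limit.

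**Proof of part 3.** We build a stable equilibrium with large error and then make its data separable. The use of points at very different scales follows the idea of [6].

Define the smooth functions

$$\ell_{ij}(h)=-\sum_kq^{(j)}_k\Big[\alpha\log\big(p_k+m\,\mathbb I[k=i]\big)+2\beta p_k\Big].$$

Wherever $t=i$, we have $F_{q^{(j)}}=-\nabla\ell_{ij}$. As a function of $p$, each $\ell_{ij}$ has a positive definite Hessian, and

$$-\frac{\partial\ell_{ij}}{\partial p_k}\Big|_{p=u}=KA\,q_k^{(j)}\big(1-\zeta\,\mathbb I[k=i]\big).\tag{13}$$

Softmax is a diffeomorphism from $\mathbb V$ onto the open simplex. So an interior minimum in $p$ of a sum of these functions is a nondegenerate minimum in $h$.

**Step 1: A bad equilibrium.** We construct a finitely supported distribution of pairs $(z,y)$ and a matrix $U^\circ$ with three properties:

- $U^\circ$ has a unique largest logit at each support point.
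- Its clean error is at least $1-\delta/2$.
- Near $U^\circ$, the mean update is $-\nabla\mathcal R$, where $\mathcal R$ is smooth and has a nondegenerate minimum at $U^\circ$.

*Case $K=2$.* Since $\zeta<\zeta_1$, we have $q_+(1-\zeta)>q_-$. Also $\ell_{11}\to\infty$ as $p_1\to1$. By (13), $\ell_{11}$ has its minimum at some $p_1\in(1/2,1)$. Give mass $\delta/2$ to $(z,y)=(1,1)$ and the remaining mass to $(\iota,2)$. Let

$$\mathcal R(U)=\tfrac\delta2\,\ell_{11}(U)+\big(1-\tfrac\delta2\big)\,\ell_{12}(\iota U).$$

At $\iota=0$, this function has a nondegenerate minimum with $U_1>U_2$. By the implicit function theorem, the minimum persists for small $\iota>0$. It predicts class 1 at both points, as required.

*Case $K\ge3$.* Let $v_{ij}=e_i+e_j-2u$ for $i\ne j$. These vectors span $\mathbb V$, because $v_{ik}-v_{jk}=e_i-e_j$. The sum $\ell_{ij}+\ell_{ji}$ tends to infinity at the boundary of the simplex. By symmetry, its unique minimizer is $h=s_0v_{ij}$ for a scalar $s_0$ independent of $i,j$. The assumption $\zeta<\zeta_2$ means $q_++q_-(1-\zeta)>2q_-$. So (13) and convexity give $s_0>0$.

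Give equal mass to the points $z_{ij}=v_{ij}+\iota(e_i-e_j)$, and let $z_{ij}$ have clean label $j$. For linear maps $U:\mathbb V\to\mathbb V$, let $\mathcal R(U)$ be the average of $\ell_{ij}(Uz_{ij})$. At $\iota=0$, the map $s_0I$ is a nondegenerate minimum. For small $\iota>0$, there is therefore a unique nearby critical point $U^\circ$, which is again a nondegenerate minimum.

The function $\mathcal R$ is invariant under conjugation by permutations. By uniqueness, $U^\circ$ commutes with all permutations, so it is a positive multiple of $I$. It strictly predicts $i$ at $z_{ij}$. Thus $-\nabla\mathcal R$ is the mean update near $U^\circ$, and the clean error is one.

**Step 2: Making the data separable.** With probability $1-\delta/2$, draw $(z,y)$ as above and set $x=(z,\omega e_y)$, where $\omega>0$. Otherwise, draw $y$ uniformly and set $x=(0,e_y)$. Write $W=(U,Y)$. The matrix $W^*=(0,\,I-\mathbf 1\mathbf 1^\top/K)$ separates this distribution.

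Choose $r>0$ so that on $\|U-U^\circ\|\le2r$ the predictions of Step 1 remain strict and

$$\langle-\nabla\mathcal R(U),\,U-U^\circ\rangle\le-c\,\|U-U^\circ\|^2 .$$

For $\mu>0$, let $\phi(W)=\|U-U^\circ\|^2+\mu^2\|Y\|^2$ and $\mathcal B=\{\phi\le4r^2\}$. For fixed $\mu$ and small $\omega$, every $W\in\mathcal B$ makes the same prediction at $(z,\omega e_y)$ as $U^\circ$ does at $z$. Hence $\mathrm{Err}\ge1-\delta$ on $\mathcal B$. Applying (5) to the points $(0,e_y)$ gives, on $\mathcal B$,

$$\tfrac12\langle\nabla\phi,G\rangle\le-c\,\|U-U^\circ\|^2+\mu^2\big(C-c\|Y\|\big)+O_\mu(\omega),$$

where $c$ and $C$ do not depend on $\mu$ or $\omega$. If $\phi\ge r^2$, then $\|U-U^\circ\|\ge r/\sqrt2$ or $\mu\|Y\|\ge r/\sqrt2$. Choosing first $\mu$ and then $\omega$ small makes the right side negative on $\{r^2\le\phi\le4r^2\}$.

**Step 3: Staying in $\mathcal B$.** Let $\chi=(\phi-r^2)_+^2$. Its gradient is locally Lipschitz, and $\langle\nabla\chi,G\rangle\le0$ on $\mathcal B$. Suppose that $\phi(W_N)\le r^2$. For $n\ge N$, the process $\chi(W_n)+C\sum_{i\ge n}\gamma_i^2$, stopped on leaving $\mathcal B$, is a nonnegative supermartingale. The probability of ever leaving is thus at most $C\sum_{i\ge N}\gamma_i^2/(9r^4)$. This is less than one for large $N$.

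**Step 4: Reaching $\mathcal B$.** Let $W^\circ=(U^\circ,0)$. Given $W$, put $Q=W^\circ-W$. Choose a support point $x$ that maximizes $\|Qx\|$, and a noisy label $k$ that maximizes $(Qx)_k$. Then

$$\langle g(Wx,k)x^\top,Q\rangle=w_k\sum_jp_j\big((Qx)_k-(Qx)_j\big).$$

This is always nonnegative, and it is at least $c\|Q\|$ when $W$ lies in a bounded set. Feed these examples to SGD at every step. Since $\sum\gamma_n^2<\infty$, the iterates stay bounded, and so

$$\|Q_{n+1}\|^2\le\|Q_n\|^2-2c\gamma_n\|Q_n\|+C\gamma_n^2 .$$

Since $\sum\gamma_n=\infty$, we get $\phi(W_N)\le r^2$ for arbitrarily large $N$. Each finite prefix of this sequence of examples has positive probability, because $\eta>0$. Step 3 completes the proof. ∎

**Proof of Corollary 2.** By parts 1 and 3, noise tolerance requires $\zeta_2\le\zeta\le\zeta_1$. This forces $K=2$ and $\zeta=\zeta_1$. In that case, part 2 shows that the averages of $\mathrm{Err}^*$ tend to zero. For every $s>0$,

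$$\mathrm{Err}(W)\le\Pr[h_y^*<s]+\frac{\mathbb E[h_y^*]}s\,\mathrm{Err}^*(W).$$

Averaging and then letting $s\to0$ proves tolerance. The explicit formulas follow by substituting $\zeta=2m/(2m+1)$ and $\rho=1-2\eta$. ∎

### B.4 Proof of Theorem 3

Fix $\sigma\in\{1/J,\dots,1\}$ and consider the run at $\sigma$. Its increments $\Delta_i=W_{i+1}-W_i$ have norm at most $b=\sqrt2/n$. Write $\mathbb E_i$ for expectation given the first $i-1$ examples.

**Step 1: Runs with $\sigma\ge\rho$ stay small.** On $\mathbb V$, we have $h_t\ge\max(h_y,0)$ and $\langle p,h\rangle\ge0$. So for $\sigma\ge\rho$,

$$n\,\mathbb E_i\langle\Delta_i,W_i\rangle=\mathbb E_i\big[\rho h_y-\sigma h_t-(1-\sigma)\langle p,h\rangle\big]\le0 .$$

We use the hyperbolic-cosine method of [20]. For $\Lambda>0$, the map $z\mapsto\cosh(\Lambda\sqrt z)$ is convex and increasing on $[0,\infty)$. Moreover,

$$\|W_{i+1}\|^2\le\|W_i\|^2+b^2+2\langle\Delta_i,W_i\rangle .$$

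The right side lies between $(\|W_i\|-b)^2$ and $(\|W_i\|+b)^2$, and its conditional mean is at most their midpoint. Bounding the convex map by its chord gives

$$\mathbb E_i\cosh(\Lambda\|W_{i+1}\|)\le\cosh(\Lambda\|W_i\|)\cosh(\Lambda b).$$

The maximal inequality for supermartingales, with $\Lambda=nR/2$, yields

$$\Pr\Big[\max_{i\le n+1}\|W_i\|>R\Big]\le2e^{\Lambda^2/n-\Lambda R}=\frac{2\delta}{3J}.$$

**Step 2: Progress along $W^*$.** For every $\sigma$, the Azuma–Hoeffding inequality gives, except with probability $e^{-nR^2/4}=\delta/(3J)$,

$$\langle W_{n+1},W^*\rangle\ge\frac1n\sum_{i\le n}\mathbb E_i\big[\rho h_y^*-\sigma h_t^*-(1-\sigma)\langle p-u,h^*\rangle\big]-R .$$

Since $h^*\in\mathbb V$, the margin condition gives $h_y^*\ge\Gamma/2$. It follows that $h_y^*-(h_t^*)_+\ge\frac\Gamma2\,\mathbb I[t\ne y]$. Since $\|h^*\|\le1$, we also have $\sigma h_t^*\le\rho(h_t^*)_++(\sigma-\rho)_+$. Finally, softmax is $\frac12$-Lipschitz, so $\|p-u\|\le\|W_i\|/2$. A run that stays within radius $R$ therefore satisfies

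$$\frac{\rho\,\Gamma}2\cdot\frac1n\sum_{i\le n}\mathrm{Err}(W_i)\le\frac52R+(\sigma-\rho)_+ .\tag{14}$$

**Step 3: Bisection.** By a union bound, Steps 1 and 2 hold for all $J$ grid values with probability at least $1-\delta$. The runs may therefore share the same examples. On this event, the run at $j_+/J$ always stays within radius $R$, and $j_-/J<\rho$. At termination, $\sigma=j_+/J$ satisfies $\sigma-\rho<1/J\le R/2$. By (14), the average error is at most $6R/(\rho\Gamma)$, which is the stated bound. There are at most $\lceil\log_2J\rceil+1$ runs, and each takes $O(nKd)$ operations. ∎
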